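\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\up}[1]{{\uparrow}#1}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Wup}{W_{\succeq\rho}}

\title{Partially Ordered Priorities: Paying Less for Unrelated Work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partially ordered priorities let the parts of a parallel interactive program be written without ranking their threads against one another. The known response-time bounds do not share this modularity: they charge a thread for all concurrent work at priorities incomparable with its own.

In this paper, we remove this dependence in the DAG model of Muller, Acar and Harper, with finitely many priorities, no priority inversions and no scheduling overhead. We give a deterministic online prompt scheduler under which a thread at priority $\rho$ responds within $(w_\rho\Wup+(P-1)S)/P$ steps on $P$ processors. Here $\Wup$ is the concurrent work at $\rho$ and above, $S$ is the span of the thread, and $w_\rho$ is the size of a largest antichain containing $\rho$. The scheduler also retains the best previous bound. No factor smaller than the width of the order can replace $w_\rho$ at all priorities, even offline. We then characterize the families of bounds, linear in the work at each priority, that can hold together in one schedule for every inversion-free DAG. If offline schedules achieve such a family with any polynomial dependence on the span, then a deterministic online prompt scheduler achieves it with span term $(P-1)S/P$, up to an additive constant independent of the DAG.
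\end{abstract}

\section{Introduction}

Interactive applications on multicore machines run urgent tasks alongside large parallel computations. Muller, Acar and Harper~\cite{MAH18} designed a language for such applications with two attractive properties:
\begin{itemize}
\item Priorities are \emph{partially} ordered, so the author of one component need not compare its threads with those of another.
\item A type system excludes priority inversions, and the response time of each thread can then be bounded in terms of work and span.
\end{itemize}
Their main theorem concerns \emph{prompt} schedules, which never leave ready work waiting while a processor idles or runs work of lower priority. It bounds the response time of a thread $a$ at priority $\rho$ by $W_{\not\prec\rho}/P+S_a$. Here $P$ is the number of processors, $S_a$ is the span of $a$, and $W_{\not\prec\rho}$ counts the work that can run concurrently with $a$ at priorities not below $\rho$. The sharpest form we know of is due to Muller et al.~\cite[Theorem~2.3]{MSG20}:
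\begin{equation}\label{eq:old}
T(a)\le\frac1P\Bigl[W_{\not\prec\rho}+(P-1)S_a\Bigr].
\end{equation}

This bound leaves two problems open.
\begin{itemize}
\item It includes all work at priorities \emph{incomparable} with $\rho$. Adding an unrelated component to a program can therefore make the guarantee for an existing component arbitrarily weak. Extending the order to a total one, as the runtime system of~\cite{MAH18} does, protects at most one of any two incomparable priorities.
\item A partial order leaves the scheduler many choices, and the bound does not say what can be gained by making them well.
\end{itemize}

In this paper, we address both problems in the DAG model of~\cite{MAH18}. Throughout, the set of priorities is finite, DAGs are well-formed (free of priority inversions), and the time taken to make scheduling decisions is not counted.

Write $W_\sigma$ for the work concurrent with $a$ at priority $\sigma$, $\Wup$ for its sum over $\sigma\succeq\rho$, and $I_\rho$ for the set of priorities incomparable with $\rho$. Let $w_\rho$ be the size of a largest antichain containing $\rho$. We give a deterministic online prompt scheduler that ensures, for all threads at once,
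\begin{equation}\label{eq:new}
T(a)\le\frac1P\Bigl[\Wup+\min\Bigl\{(w_\rho-1)\Wup,\ \sum_{\sigma\in I_\rho}\min(W_\sigma,\Wup)\Bigr\}+(P-1)S_a\Bigr].
\end{equation}
Since $W_{\not\prec\rho}=\Wup+\sum_{\sigma\in I_\rho}W_\sigma$, this is never larger than~\eqref{eq:old}. It can be smaller by an arbitrarily large factor, because it stays bounded as the incomparable work grows. Unlike~\eqref{eq:old}, it does not hold for every prompt schedule, and no bound independent of incomparable work can (Section~\ref{sec:overview}).

We then determine all the tradeoffs of this kind. Consider any family of bounds, each of which charges the threads at some priority a nonnegative linear combination of the $W_\sigma$. We show that the family can be achieved exactly when, for each antichain, a certain system of linear inequalities has a solution. Knowing the DAG in advance, abandoning promptness, and allowing a polynomial in the span do not enlarge the set of achievable coefficients. For a total order, the characterization shows that the work coefficients in~\eqref{eq:old} are already the best possible.

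The contributions of this paper are the following.
\begin{itemize}
\item A scheduler that achieves~\eqref{eq:new} (Theorem~\ref{thm:rot}).
\item A characterization of the achievable families of linear bounds, with a deterministic online prompt scheduler that meets each family up to an additive constant (Theorem~\ref{thm:char}).
\item The exact factors at which all incomparable work can be omitted from the bound. The best factor common to all priorities is the width of the order (Corollary~\ref{cor:iso}).
\item A bound for fair scheduling in which fairness does not inflate the span term, at the cost of an additive constant (Corollary~\ref{cor:fair}).
\end{itemize}

\section{Overview}\label{sec:overview}

This section describes the ideas informally. Section~\ref{sec:model} defines the model, and Section~\ref{sec:bounds} gives the proofs. Our running example is the music service of~\cite{MAH18}, whose four priorities are ordered by
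\[
\texttt{standard}\prec\texttt{premium}\prec\texttt{server},\qquad
\texttt{standard}\prec\texttt{deluxe}\prec\texttt{server}.
\]
The priorities \texttt{premium} and \texttt{deluxe} are incomparable.

\paragraph{Incomparable work.}
Suppose that one \texttt{premium} request and $n$ \texttt{deluxe} requests are ready, each taking one unit of time. A prompt schedule may run the \texttt{premium} request last, in step $\lfloor n/P\rfloor+1$. Promptness alone therefore cannot give a bound independent of $n$. Under~\eqref{eq:new}, the request finishes within two steps. The same scheduler gives the same protection to \texttt{deluxe} when the roles are reversed.

\paragraph{Taking turns.}
A prompt scheduler must choose among the maximal priorities that have ready work. We call this antichain the \emph{frontier}. It is natural to let its members take turns, but the frontier keeps changing. A priority that is about to get its turn can be displaced by new work above it. If that work goes to the back of the line, the displaced priority starts waiting again, and this can happen repeatedly. Our scheduler lets the new work \emph{inherit} a place in line from the priority it displaces. The entries ahead of a waiting priority then form an antichain whose size decreases at every turn. This gives the factor $w_\rho$, regardless of the number of priorities.

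\paragraph{Unequal shares.}
The operator may prefer the factor $3/2$ for \texttt{premium} and the factor $3$ for \texttt{deluxe}. This calls for dividing the processors in the ratio $2:1$ when these two priorities form the frontier. In general, a scheduler can fix one vector of shares for every antichain. We show that, for linear bounds, no scheduler can do better than those of this form.

\paragraph{Finishing last.}
The obstruction to a family of bounds is that, when several computations start together, one of them finishes last. Its bound must pay for all of the work. Which computation can afford this may depend on the proportions of work. A fixed-point argument shows that if some computation can afford it for every choice of proportions, then for some proportions all of them can. These proportions are the shares that the scheduler uses.

\section{The Cost Model}\label{sec:model}

We recall the model of~\cite[Section~4.1]{MAH18} and add notation for the individual choices that a scheduler makes.

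\paragraph{Priorities.}
Fix a partially ordered set $(R,\preceq)$ with $k\ge1$ elements. Let $\up\rho=\{\sigma\mid\sigma\succeq\rho\}$, and let $I_\rho$ be the set of priorities incomparable with $\rho$. An \emph{antichain} is a set of pairwise incomparable priorities. Let $w_\rho$ be the largest size of an antichain containing $\rho$. The \emph{width} of $R$ is $w=\max_\rho w_\rho$.

For $x\in\mathbb R^R$ and $X\subseteq R$, write $x(X)=\sum_{\sigma\in X}x_\sigma$, and let $\one_X$ be the indicator vector of $X$. A \emph{distribution on $X$} is a nonnegative vector with sum $1$ whose support is contained in $X$.

\paragraph{DAGs.}
A computation is a finite directed acyclic graph whose vertices are unit-time operations. The vertices are partitioned into \emph{threads}. Each thread is a path, and all its vertices carry the priority of the thread. The remaining edges are \emph{spawn edges}, which enter the first vertex of a thread, and \emph{join edges}, which leave the last vertex of a thread. A vertex counts as its own ancestor and descendant, and we say \emph{proper} to exclude it.

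\begin{defn}[\cite{MAH18}]
A DAG is \emph{well-formed} if the following holds for every thread, with priority $\rho$, first vertex $s$ and last vertex $t$: every ancestor of $t$ that is not an ancestor of $s$ has priority in $\up\rho$.
\end{defn}

\paragraph{Schedules.}
A schedule on $P$ processors proceeds in steps $1,2,\dots$ and executes each vertex once. A vertex is \emph{ready} in a step if all its proper ancestors, but not the vertex itself, were executed in earlier steps. A step consists of $P$ ordered \emph{slots}, each of which is idle or executes one ready vertex. The slots of all steps thus form a single sequence. A slot \emph{serves} the priority of the vertex it executes.

A vertex is \emph{pending} at a slot if it is ready in that step and no earlier slot has executed it. It stays pending until it is executed. The \emph{backlog} $B$ of a slot is the set of priorities of its pending vertices. The \emph{frontier} of the slot is the set $\max B$ of maximal elements of $B$. The slot is \emph{$\rho$-busy} if $B$ meets $\up\rho$.

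A schedule is \emph{prompt} if every slot with a nonempty backlog serves a member of its frontier. Our schedulers are \emph{online}: they choose a priority using only the backlogs seen so far. They may then execute any pending vertex of that priority.

\paragraph{Cost metrics.}
Let $a$ be a thread with first vertex $s$ and last vertex $t$. Its \emph{competitors} are the vertices that are neither proper ancestors of $s$ nor proper descendants of $t$. They include the vertices of $a$. Let $W_\sigma$ be the number of competitors at priority $\sigma$, and let $W(a)=(W_\sigma)_{\sigma\in R}$. The quantities $\Wup$ and $W_{\not\prec\rho}$ are the sums of $W_\sigma$ over $\sigma\succeq\rho$ and over $\sigma\not\prec\rho$. The \emph{span} $S_a$ is the largest number of vertices on a path of competitors ending at $t$.

Given a schedule, let $r$ be the last step that executes a proper ancestor of $s$, or $0$ if there is none. If $t$ is executed in step $r'$, the \emph{response time} of $a$ is $T(a)=r'-r$. The \emph{window} of $a$ consists of the slots from the first slot of step $r+1$ through the slot that executes $t$.

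Our upper bounds use the structure of the DAG only through the next lemma. It adapts the critical-path argument of Graham~\cite{Graham69} and the token counting of~\cite{MAH18,MSG20}.

\begin{lem}\label{lem:window}
Let $a$ be a thread at priority $\rho$ in a well-formed DAG. In any schedule, every vertex executed in the window of $a$ is a competitor of $a$. If the window has $n_a$ slots that are $\rho$-busy, then
\[
P\cdot T(a)\le n_a+(P-1)S_a .
\]
\end{lem}
\begin{proof}
A vertex executed after step $r$ is not a proper ancestor of $s$, and a vertex executed by step $r'$ is not a proper descendant of $t$. This proves the first claim.

Let $v_1=t$. If $v_i$ has a parent executed after step $r$, let $v_{i+1}$ be a parent of $v_i$ that is executed last. The construction stops at a vertex $v_m$ whose parents are all executed by step $r$. The vertices $v_m,\dots,v_1$ form a path of competitors, so $m\le S_a$. Each $v_i$ is an ancestor of $t$, and it either equals $s$ or is not an ancestor of $s$. By well-formedness, its priority is in $\up\rho$.

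In each of the steps $r+1,\dots,r'$, the first unexecuted vertex of this path is ready, by the choice of parents. In exactly $m$ of these steps, including step $r'$, that vertex is executed. The first slot of each such step is $\rho$-busy and lies in the window. In each of the other $T(a)-m$ steps, the vertex is pending throughout, so all $P$ slots are $\rho$-busy and lie in the window. Hence $n_a\ge m+P(T(a)-m)$, which gives the inequality.
\end{proof}

\begin{lem}\label{lem:frontier}
The frontier of a $\rho$-busy slot meets $\up\rho$. An antichain that meets $\up\rho$ is contained in $\up\rho\cup I_\rho$.
\end{lem}
\begin{proof}
Every member of the backlog is at or below a member of the frontier, which gives the first claim. An antichain containing some $\sigma\succeq\rho$ cannot also contain $\tau\prec\rho$, since then $\tau\prec\sigma$.
\end{proof}

In a prompt schedule, these lemmas give $n_a\le W_{\not\prec\rho}$ and hence~\eqref{eq:old}. To do better, we must limit how often a $\rho$-busy slot serves $I_\rho$.

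\section{Response Time Bounds}\label{sec:bounds}

We first prove~\eqref{eq:new} (Section~\ref{sec:rot}). We then introduce a more flexible scheduler (Section~\ref{sec:share}) and use it to characterize the achievable linear bounds (Sections~\ref{sec:char} and~\ref{sec:cons}). Section~\ref{sec:prog} applies the results to programs.

\subsection{The Rotation Scheduler}\label{sec:rot}

The \emph{rotation scheduler} keeps a list $Q$ of priorities, initially empty. At a slot with frontier $A$, it builds a new list $Q'$ and serves its head, as follows.
\begin{enumerate}
\item Start with $Q'$ empty. For each entry $\tau$ of $Q$ in order, if no entry of $Q'$ is at or above $\tau$, append any $\sigma\in A$ with $\sigma\succeq\tau$. We call $\sigma$ the \emph{heir} of $\tau$.
\item Append the remaining members of $A$ in any order.
\item If $Q'$ is nonempty, serve its first entry and remove that entry. Replace $Q$ by the resulting list.
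\end{enumerate}
The entries of $Q$ were in the previous frontier and were not served at the previous slot. They are therefore still in the backlog, and the required heirs exist. After part~2, $Q'$ lists each member of $A$ exactly once. We call this list the \emph{order} of the slot. In particular, the scheduler is prompt.

The next lemma limits the time for which work in $\up\rho$ can be passed over.

\begin{lem}\label{lem:run}
Under the rotation scheduler, consider $j\ge1$ consecutive $\rho$-busy slots, none of which serves a priority in $\up\rho$. Then $j\le w_\rho-1$, and the slots serve distinct members of $I_\rho$.
\end{lem}
\begin{proof}
Number the slots $1,\dots,j$, and let slot $i$ serve $\sigma_i$. By Lemma~\ref{lem:frontier}, the order of slot $i$ has an entry in $\up\rho$. Let $\upsilon_i$ be the first such entry, and let $L_i$ be the set of entries before it. By the same lemma, $L_i$ is an antichain in $I_\rho$. Thus $L_i\cup\{\rho\}$ is an antichain, and $|L_i|\le w_\rho-1$. The first entry $\sigma_i$ is not in $\up\rho$, so $\sigma_i\in L_i$.

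We claim that, for $i<j$, every member of $L_{i+1}$ is the heir of a member of $L_i\setminus\{\sigma_i\}$. At slot $i+1$, the scheduler processes the members of $L_i\setminus\{\sigma_i\}$ and then $\upsilon_i$. At that point, either $Q'$ already has an entry at or above $\upsilon_i$, or one is appended. This entry is in $\up\rho$, and everything before it is an heir of a member of $L_i\setminus\{\sigma_i\}$. This proves the claim.

An entry has at most one heir, so $|L_{i+1}|\le|L_i|-1$. Since $L_j$ is nonempty, $j\le|L_1|\le w_\rho-1$.

Finally, let $i<i'\le j$. Applying the claim repeatedly gives some $\tau\in L_i\setminus\{\sigma_i\}$ with $\tau\preceq\sigma_{i'}$. Since $L_i$ is an antichain, $\tau\not\preceq\sigma_i$. Hence $\sigma_{i'}\ne\sigma_i$.
\end{proof}

We can now prove the improved bound.

\begin{thm}\label{thm:rot}
Let $a$ be a thread at priority $\rho$ in a well-formed DAG. Under the rotation scheduler on $P\ge1$ processors,
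\[
T(a)\le\frac1P\Bigl[\Wup+\min\Bigl\{(w_\rho-1)\Wup,\ \sum_{\sigma\in I_\rho}\min(W_\sigma,\Wup)\Bigr\}+(P-1)S_a\Bigr].
\]
In particular, $T(a)\le\bigl(w_\rho\Wup+(P-1)S_a\bigr)/P$.
\end{thm}
\begin{proof}
Call a slot in the window of $a$ \emph{high} if it serves a priority in $\up\rho$. Call the other $\rho$-busy slots of the window \emph{delays}. By Lemma~\ref{lem:window}, there are at most $\Wup$ high slots.

Partition the delays into maximal runs of consecutive slots. A delay leaves a vertex with priority in $\up\rho$ pending, so the next slot is $\rho$-busy. The next slot is also in the window, because the last slot of the window is high. Each run is therefore immediately followed by a high slot, and there are at most $\Wup$ runs.

By Lemma~\ref{lem:run}, there are at most $(w_\rho-1)\Wup$ delays. By the same lemma, delays serve only members of $I_\rho$, and each $\sigma\in I_\rho$ is served at most once per run. It is also served at most $W_\sigma$ times in the whole window, by Lemma~\ref{lem:window}. So there are at most $\sum_{\sigma\in I_\rho}\min(W_\sigma,\Wup)$ delays. Since $n_a$ is the number of high slots plus the number of delays, the result follows from Lemma~\ref{lem:window}.
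\end{proof}

\subsection{The Share Scheduler}\label{sec:share}

A \emph{share rule} assigns to each nonempty $B\subseteq R$ a distribution $x^B$ on $B$. We set $x^\emptyset=0$. The \emph{share scheduler} for this rule keeps a vector $\ell\in\mathbb R^R$ of \emph{lags}, initially zero. At a slot with backlog $B\ne\emptyset$, it serves a priority $\sigma$ that has the largest lag among those in $\supp x^B$. It then replaces $\ell$ by $\ell+x^B-\one_{\{\sigma\}}$. If each $x^B$ is a distribution on $\max B$, the scheduler is prompt.

This is the greedy algorithm for the carpool problem, whose lags are known to stay bounded~\cite{FW83,AAN98,CNP05}. We include a short proof of the form we need, without optimizing the constant.

\begin{lem}\label{lem:lag}
Consider consecutive slots with backlogs $B_1,\dots,B_j$ under the share scheduler. Each priority $\tau$ is served by at least $\sum_{i=1}^j x^{B_i}_\tau-2(k-1)$ of them.
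\end{lem}
\begin{proof}
Let $h(m)=m(k-m)$. Every update preserves $\ell(R)=0$. We show by induction on the number of updates that $\ell(X)\le h(|X|)$ for all $X\subseteq R$. This holds initially. Consider an update with shares $x$ that serves $\sigma$.

If $\sigma\in X$, or if $X$ is disjoint from $\supp x$, then $\ell(X)$ does not increase. Otherwise, choose $\tau\in X\cap\supp x$. Before the update we have $\ell_\tau\le\ell_\sigma$, so
\[
2\ell(X)\le\ell(X\cup\{\sigma\})+\ell(X\setminus\{\tau\})\le h(|X|+1)+h(|X|-1)=2h(|X|)-2 .
\]
The update increases $\ell(X)$ by at most $1$, so the invariant is preserved.

For any $\tau\in R$, taking $X=\{\tau\}$ and $X=R\setminus\{\tau\}$ gives $|\ell_\tau|\le k-1$. Over the given slots, $\ell_\tau$ therefore grows by at most $2(k-1)$. Its change is exactly $\sum_i x_\tau^{B_i}$ minus the number of slots that serve $\tau$.
\end{proof}

\begin{lem}\label{lem:share}
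Let $\rho\in R$ and $c\in\mathbb R_{\ge0}^R$, and suppose that $c\cdot x^B\ge1$ for every $B$ that meets $\up\rho$. Under the share scheduler, every thread $a$ at priority $\rho$ in a well-formed DAG satisfies
\begin{equation}\label{eq:share}
T(a)\le\frac1P\Bigl[c\cdot W(a)+(P-1)S_a+2(k-1)\,c(R)\Bigr].
\end{equation}
\end{lem}
\begin{proof}
Let $z$ be the sum of the vectors $x^B$ over the slots in the window of $a$. Each $\rho$-busy slot contributes at least $1$ to $c\cdot z$, and every other slot contributes at least $0$. Hence $n_a\le c\cdot z$. By Lemmas~\ref{lem:window} and~\ref{lem:lag}, $z_\sigma\le W_\sigma+2(k-1)$ for every $\sigma$. Thus $n_a\le c\cdot W(a)+2(k-1)c(R)$, and Lemma~\ref{lem:window} gives the bound.
\end{proof}

\subsection{Characterizing the Achievable Bounds}\label{sec:char}

We now show that the share scheduler accounts for every achievable choice of coefficients. To make this as strong as possible, we use a generous notion of achievability.

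\begin{defn}
A \emph{guarantee} is a pair $(\rho,c)$ with $\rho\in R$ and $c\in\mathbb R^R_{\ge0}$. A set $\Gamma$ of guarantees, finite or infinite, is \emph{feasible} on $P$ processors if there are polynomials $q_{\rho,c}$ with the following property. Every well-formed DAG has a schedule on $P$ processors in which
\[
T(a)\le\frac{c\cdot W(a)}{P}+q_{\rho,c}(S_a)
\]
for every $(\rho,c)\in\Gamma$ and every thread $a$ at priority $\rho$.
\end{defn}

The schedule may depend on the entire DAG and need not be prompt. A priority may have many guarantees, so minima of linear bounds, such as the bound of Theorem~\ref{thm:rot}, are included.

The next lemma formalizes the obstruction of finishing last.

\begin{lem}\label{lem:last}
Let $\Gamma$ be feasible on $P$ processors, and let $y$ be a distribution whose support is an antichain $A$. Then there is some $\sigma\in A$ such that $c\cdot y\ge1$ for all $(\rho,c)\in\Gamma$ with $\rho\preceq\sigma$.
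\end{lem}
\begin{proof}
Suppose not. Then there are $\varepsilon>0$ and, for each $\sigma\in A$, a guarantee $(\rho_\sigma,c^\sigma)\in\Gamma$ with $\rho_\sigma\preceq\sigma$ and $c^\sigma\cdot y\le1-\varepsilon$.

Define fork-join computations $G(m)$ recursively. The computation $G(1)$ is a thread with one vertex. For $m\ge2$, the root thread of $G(m)$ has four vertices. The first two spawn the roots of copies of $G(\lfloor m/2\rfloor)$ and $G(\lceil m/2\rceil)$, and the last two join with these roots. By induction, $G(m)$ has $5m-4$ vertices, and its paths have at most $4\lceil\log_2m\rceil+1$ vertices.

For a large integer $n$, build a DAG with one component for each $\sigma\in A$. The component has a thread $a_\sigma$ of two vertices at priority $\rho_\sigma$. The first vertex spawns a copy of $G(\lceil ny_\sigma/5\rceil)$, all at priority $\sigma$, and the second joins with its root. For each thread, an ancestor of its last vertex is an ancestor of its first vertex, or lies in the thread, or lies in a thread that it spawns directly or indirectly. Since $\rho_\sigma\preceq\sigma$, the DAG is well-formed.

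In what follows, hidden constants are independent of $n$. The DAG has $ny_\tau+O(1)$ vertices at each priority $\tau$. Thus, for every $\sigma\in A$,
\[
c^\sigma\cdot W(a_\sigma)\le(1-\varepsilon)n+O(1)
\qquad\text{and}\qquad S_{a_\sigma}=O(\log n).
\]
Feasibility gives a schedule in which $T(a_\sigma)\le(1-\varepsilon)n/P+o(n)$ for all $\sigma\in A$.

The only vertices without proper descendants are the last vertices of the threads $a_\sigma$. So some $a_\sigma$ finishes in the last step of this schedule. Its first vertex has no proper ancestors, so $T(a_\sigma)$ is the length of the schedule, which is at least $(n-O(1))/P$. For large $n$, this is a contradiction.
\end{proof}

To turn this necessary condition into shares, we use the lemma of Knaster, Kuratowski and Mazurkiewicz.

\begin{lem}[KKM~\cite{KKM29}]\label{lem:kkm}
Let $A$ be a finite nonempty set, and let $F_\sigma$, for $\sigma\in A$, be closed sets of distributions on $A$. If every distribution $y$ on $A$ lies in $F_\sigma$ for some $\sigma\in\supp y$, then $\bigcap_{\sigma\in A}F_\sigma\ne\emptyset$.
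\end{lem}

\begin{thm}\label{thm:char}
For any set $\Gamma$ of guarantees and any $P\ge1$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Gamma$ is feasible on $P$ processors.
\item[(b)] For every distribution $y$ on an antichain, there is some $\sigma\in\supp y$ such that $c\cdot y\ge1$ for all $(\rho,c)\in\Gamma$ with $\rho\preceq\sigma$.
\item[(c)] For every nonempty antichain $A$, there is a distribution $x^A$ on $A$ such that $c\cdot x^A\ge1$ for all $(\rho,c)\in\Gamma$ for which $A$ meets $\up\rho$.
\item[(d)] There is a deterministic online prompt scheduler on $P$ processors that satisfies~\eqref{eq:share} for every well-formed DAG, every $(\rho,c)\in\Gamma$ and every thread $a$ at priority $\rho$.
\end{enumerate}
\end{thm}
\begin{proof}
That (a) implies (b) is Lemma~\ref{lem:last}.

Assume (b), and fix a nonempty antichain $A$. For $\sigma\in A$, let $F_\sigma$ be the set of distributions $y$ on $A$ such that $c\cdot y\ge1$ for all $(\rho,c)\in\Gamma$ with $\rho\preceq\sigma$. This is the intersection of a simplex with closed half-spaces, so it is closed. By (b) and Lemma~\ref{lem:kkm}, some $x^A$ lies in every $F_\sigma$. This proves (c).

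Assume (c). Define a share rule by $x^B=x^{\max B}$ for every nonempty $B\subseteq R$. Its share scheduler is prompt. If $(\rho,c)\in\Gamma$ and $B$ meets $\up\rho$, then $\max B$ also meets $\up\rho$, so $c\cdot x^B\ge1$. Lemma~\ref{lem:share} gives (d).

Finally, (d) implies (a) with $q_{\rho,c}(S)=S+2k\,c(R)$.
\end{proof}

Since (c) does not mention $P$, we say simply that $\Gamma$ is feasible.

\paragraph{A single main thread.}
The DAG in Lemma~\ref{lem:last} starts with several threads, as the model permits. For prompt schedules with $P\ge w$, the same obstruction arises with one initial thread. Let $d=|A|$. Add a main thread of $d$ vertices, each spawning one $a_\sigma$, and prepend $d$ vertices to each $a_\sigma$. The DAG remains well-formed. In step $i\le d$, exactly $i\le P$ vertices are ready, and all are executed. Every $a_\sigma$ is thus spawned by step $d$, and the estimates in the proof change only by constants.

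\paragraph{The additive term.}
The last term of~\eqref{eq:share} cannot simply be deleted. We adapt a standard example from pinwheel scheduling~\cite{HMR89}. Take $P=1$ and three incomparable priorities $1,2,3$, with the bounds $2W_1$, $3W_2$ and $6W_3$ respectively. Condition (c) holds because $\frac12+\frac13+\frac16=1$.

At each priority, take a path of $20$ one-vertex threads, each spawning the next. Each thread is its own only competitor at its priority. Without the additive term, the three priorities would have to be served in every $2$, $3$ and $6$ consecutive steps respectively, until their paths end. Priority $3$ would be served for the second time in some step $j$ with $2\le j\le12$. Priority $1$ would then need steps $j-1$ and $j+1$, and priority $2$ would miss three consecutive steps.

\subsection{Consequences}\label{sec:cons}

Applying (c) to one-element antichains shows that every feasible guarantee $(\rho,c)$ has $c_\sigma\ge1$ for all $\sigma\succeq\rho$. For a total order, the work coefficients in~\eqref{eq:old} are therefore optimal. For other orders there are tradeoffs. We begin with the cost of omitting all incomparable work.

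\begin{cor}\label{cor:iso}
Let $\gamma_\rho>0$ for each $\rho\in R$. The set $\{(\rho,\gamma_\rho\one_{\up\rho})\mid\rho\in R\}$, whose work terms are $\gamma_\rho\Wup/P$, is feasible if and only if
\[
\sum_{\rho\in A}\frac1{\gamma_\rho}\le1\qquad\text{for every antichain }A.
\]
In particular, a factor $\gamma$ common to all priorities is feasible if and only if $\gamma\ge w$.
\end{cor}
\begin{proof}
Suppose the set is feasible, and take $x^A$ from (c). For $\rho\in A$ we have $x^A_\rho=x^A(\up\rho)\ge1/\gamma_\rho$. Summing over $A$ gives the inequality.

Conversely, suppose the inequalities hold but (b) fails at $y$. For each $\sigma\in\supp y$, choose $\rho_\sigma\preceq\sigma$ with $y(\up{\rho_\sigma})<1/\gamma_{\rho_\sigma}$. The minimal elements among the $\rho_\sigma$ form an antichain $M$, and the sets $\up\rho$ for $\rho\in M$ cover $\supp y$. Hence
\[
1\le\sum_{\rho\in M}y(\up\rho)<\sum_{\rho\in M}\frac1{\gamma_\rho}\le1,
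\]
a contradiction.
\end{proof}

The largest factor in Theorem~\ref{thm:rot} is $w$, so it is optimal even among offline schedules.

One could also try to improve~\eqref{eq:old} just by deleting terms. The next corollary shows that this achieves no more than extending $\preceq$ to a total order.

\begin{cor}\label{cor:unit}
Let $V_\rho\subseteq R$ for each $\rho\in R$. The set $\{(\rho,\one_{V_\rho})\mid\rho\in R\}$ is feasible if and only if some total order $\le$ extending $\preceq$ has $\sigma\in V_\rho$ whenever $\rho\le\sigma$.
\end{cor}
\begin{proof}
Given such an order, condition (c) holds with $x^A$ concentrated on the $\le$-largest member of $A$.

Conversely, take shares from (c), and build the total order from the top. If $B$ is the set of priorities not yet placed, place next any $\sigma\in\supp x^{\max B}$. Since $\sigma$ is maximal in $B$, the result extends $\preceq$. For each $\rho\in B$, the antichain $\max B$ meets $\up\rho$. Hence $x^{\max B}(V_\rho)=1$, and so $\sigma\in V_\rho$.
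\end{proof}

Finally, we determine which further guarantees are compatible with Theorem~\ref{thm:rot}. Its work term is the minimum over the set $\Gamma_{\mathrm{rot}}$ of guarantees
\[
(\rho,\ w_\rho\one_{\up\rho})
\qquad\text{and}\qquad
\bigl(\rho,\ (1+|I_\rho\setminus Y|)\one_{\up\rho}+\one_Y\bigr)
\quad\text{for }\rho\in R,\ Y\subseteq I_\rho .
\]

\begin{cor}\label{cor:max}
Let $\Gamma_{\mathrm{eq}}$ be the set of guarantees $(\rho,c)$ such that $c(A)\ge|A|$ for every antichain $A$ that meets $\up\rho$. Then $\Gamma_{\mathrm{eq}}$ is the largest feasible set containing $\Gamma_{\mathrm{rot}}$.
\end{cor}
\begin{proof}
The set $\Gamma_{\mathrm{eq}}$ consists of exactly the guarantees that satisfy (c) with uniform shares, so it is feasible.

Let $\Gamma\supseteq\Gamma_{\mathrm{rot}}$ be feasible, and let $x=x^A$ be its shares on a nonempty antichain $A$. Fix $\rho\in A$. The guarantee with $Y=\{\sigma\in I_\rho\mid x_\sigma\le x_\rho\}$ gives $\sum_{\sigma\in A}\min(x_\sigma,x_\rho)\ge1$. Since $x(A)=1$, we get $x_\sigma\le x_\rho$ for all $\sigma\in A$. As $\rho$ was arbitrary, $x$ is uniform on $A$. Hence $\Gamma\subseteq\Gamma_{\mathrm{eq}}$. This applies in particular to $\Gamma_{\mathrm{rot}}$, which is feasible by Theorem~\ref{thm:rot}.
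\end{proof}

\subsection{Bounds for Programs}\label{sec:prog}

The upper bounds carry over to the calculus $\lambda^4$ of~\cite{MAH18}, through the following correspondence from Sections~4.2 and~4.3 of that paper. Consider a terminating execution of a closed, well-typed command, in which the threads for each parallel transition are chosen promptly. The command then has a well-formed cost graph, with a schedule whose $j$th step executes one vertex of each thread moved by the $j$th transition. The threads that can move before that transition are exactly those with a ready vertex in step $j$, and their priorities agree.

Our schedulers consult only the priorities of ready vertices. They can therefore choose the threads for each transition, and the corresponding schedule is a run of the same scheduler on the cost graph. Theorem~\ref{thm:rot} and Theorem~\ref{thm:char}(d) then bound the response times of such executions, measured in transitions.

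\section{Starvation and Fairness}\label{sec:fair}

A prompt scheduler may starve low priorities. To prevent this, the appendix of~\cite{MAH18} fixes a distribution $C$ on $R$ and assigns each processor to a random priority drawn from $C$. Unused assignments go to a highest available priority. For $\rho'\preceq\rho$ and $V=\{\sigma\mid\sigma\not\prec\rho'\}$, the bound given there is
\[
\mathbb E[T(a)]\le\frac1{C(V)}\Bigl(\frac{W_{\not\prec\rho'}}P+S_a\Bigr).
\]
The share scheduler gives a deterministic counterpart in which $1/C(V)$ does not multiply the span.

\begin{cor}\label{cor:fair}
For every distribution $C$ on $R$, there is a deterministic online scheduler with the following properties.
\begin{enumerate}
\item If $\sigma$ is in the backlog for $j$ consecutive slots, at least $C_\sigma j-2(k-1)$ of them serve $\sigma$.
\item Let $a$ be a thread at priority $\rho$ in a well-formed DAG. For every $\rho'\preceq\rho$ such that $V=\{\sigma\mid\sigma\not\prec\rho'\}$ has $C(V)>0$,
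\[
T(a)\le\frac{W_{\not\prec\rho'}+2k^2}{P\cdot C(V)}+S_a .
\]
\end{enumerate}
\end{cor}
\begin{proof}
For each nonempty $B$, choose $\mu_B\in\max B$. Let $x^B$ give the share $C_\sigma$ to each $\sigma\in B$, and a further share $C(R\setminus B)$ to $\mu_B$. Use the share scheduler for this rule. The first property follows from Lemma~\ref{lem:lag}.

If $B$ meets $\up\rho$, then $\mu_B\not\prec\rho'$ by maximality, so $\mu_B\in V$. Hence $x^B(V)=C(B\cap V)+C(R\setminus B)\ge C(V)$. The second property follows from Lemma~\ref{lem:share} with $c=\one_V/C(V)$.
\end{proof}

\section{Related Work}

\paragraph{Responsive Parallelism.}
Muller, Acar and Harper introduced prompt scheduling for two priorities~\cite{MAH17} and then for partial orders~\cite{MAH18}. The model, the cost metrics and the notion of well-formedness used here are theirs. Later work treats fairness~\cite{MWA19}, mutable state~\cite{MSG20}, mutexes and condition variables~\cite{MSK23}, and dynamic and first-class priorities~\cite{LDM26}. These papers broaden the programs and policies covered. We keep the original model and sharpen the work term. In particular, \eqref{eq:old} is proved in~\cite{MSG20} also for DAGs with weak edges, which represent mutable state. We do not treat that extension.

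\paragraph{Round Robin and Fair Queueing.}
Protecting competing classes by letting them take turns is the idea behind fair queueing~\cite{DKS89} and generalized processor sharing~\cite{PG93}. When all priorities are incomparable, the rotation scheduler is ordinary round robin. The expression $\sum_\sigma\min(W_\sigma,W_\rho)$ is then the familiar completion time of a job under equal sharing of one processor (see, e.g.,~\cite{MPT94}). For general orders, the sharing must also respect every strict priority while the frontier changes. The inheritance rule and Lemma~\ref{lem:run} address this. The rounding method of Section~\ref{sec:share} comes from the carpool problem of Fagin and Williams~\cite{FW83}, studied further by Ajtai et al.~\cite{AAN98} and Coppersmith et al.~\cite{CNP05}.

\paragraph{Achievable Performance.}
Coffman and Mitrani~\cite{CM80} characterized the achievable mean waiting times of a multiclass queue. Xu and Andersland~\cite{XA21} study schedules that maintain worst-case service guarantees for flows. Theorem~\ref{thm:char} answers a question of the same kind for work-span bounds over all well-formed DAGs. Asking which job can afford to finish last is the basis of Lawler's sequencing rule~\cite{Lawler73}.

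\paragraph{Semimonotone Matrices.}
Suppose that $R$ is an antichain and each priority has one guarantee. Form the matrix whose rows are the vectors $c-\one_R$. Condition (b) of Theorem~\ref{thm:char} then says that this matrix is semimonotone, and its equivalence with (c) is a classical fact from the theory of linear complementarity~\cite{CPS92}. The KKM lemma supplies this step for arbitrary orders and arbitrary sets of guarantees.

\section{Conclusion}

In a well-formed DAG, the response time of a thread need not grow without limit with the work at incomparable priorities. A deterministic prompt scheduler caps this dependence using the size of a largest antichain through the thread's priority, and it retains the earlier bound. More generally, one vector of shares per antichain achieves any feasible family of linear bounds, up to an additive constant. Our schedulers are centralized, and we have not accounted for their overhead. It remains to obtain these bounds with a distributed scheduler, and to characterize the bounds that are required to hold only in expectation.

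\end{document}
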